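\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\numberwithin{equation}{section} \swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\bbn}{\mathbb{N}}
\newcommand{\bbz}{\mathbb{Z}}
\newcommand{\bbp}{\mathbb{P}}
\newcommand{\bbq}{\mathbb{Q}}
\newcommand{\N}{{\rm N}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\ran}{{\rm ran}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\bbI}{\mathbf{1}}

\begin{document}

\title[Admissible estimators in Hilbert spaces]{Nonexistence and existence of admissible estimators for Gaussian means in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

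\begin{abstract}
We ask whether the mean of an infinite dimensional Gaussian random variable has an admissible estimator under squared norm loss. If the eigenvalues of the covariance operator decay at most exponentially, as for the Wiener process, then it has none: every estimator with finite risk is dominated, even a constant or a Bayes estimator. The exponent is sharp: for eigenvalues $\exp(-k^p)$, admissible estimators exist if and only if $p>1$. We also treat an unknown variance, and we give a necessary and sufficient condition for the existence of admissible estimators when the mean is known to be smooth.
\end{abstract}
\keywords{Gaussian measure on a Hilbert space, admissibility, Stein phenomenon, undominated model, Bayes estimator, Wiener process}
\subjclass{62C15, 62C07, 62J05, 60G15, 28C20}

\maketitle

\section{Introduction}

This paper is concerned with optimal estimation in the Gaussian linear model studied by Tappe \cite{Tappe}. Let $H$ be a separable Hilbert space, $Q$ a covariance operator on $H$, and $U\subset H$ a closed $Q$-invariant subspace. We observe
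\begin{align}\label{model}
Y=\zeta+\sigma\epsilon,\qquad \epsilon\sim\N(0,Q),
\end{align}
and we judge an estimator $T(Y)$ of $\zeta\in U$ by its risk $\bbe[\|T(Y)-\zeta\|^2]$. It is shown in \cite{Tappe} that the orthogonal projection $\Pi_UY$ has minimal risk among self-adjoint linear unbiased estimators. When all estimators compete, the basic requirement is admissibility: no other estimator should be at least as good for every parameter and better for one. In finite dimensions $\Pi_UY$ fails this requirement from dimension three on \cite{Stein}, but there are many admissible estimators to replace it. We show that in infinite dimensions there are usually none at all.

More precisely, suppose that $Q|_U$ has infinitely many positive eigenvalues $\lambda_1\geq\lambda_2\geq\ldots$, and let $\sigma$ be known. We prove the following.
\begin{itemize}
\item If $\lambda_k\geq e^{-\kappa k}$ for some $\kappa>0$ and all $k$, then \emph{every} estimator with finite risk is inadmissible (Corollary \ref{cor-none}). This covers the Wiener process, the Brownian bridge, and every covariance operator with polynomially or geometrically decaying eigenvalues.
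\item If $\lambda_k\leq\exp(-k^p)$ for some $p>1$ and all large $k$, then there is an admissible estimator with bounded risk (Theorem \ref{thm-exist}).
\item For the Wiener process, admissible estimators exist on the Sobolev space of order $s\in[0,1]$ if and only if $s=1$. This is a special case of an exact series criterion (Theorem \ref{thm-smooth}).
\end{itemize}

Earlier work in infinite dimensions deals with particular estimators. Estimators of James--Stein type for Gaussian processes are constructed in \cite{BW,PR}, and Mandelbaum \cite{Mandelbaum} determines the admissible linear estimators for the Cameron--Martin loss. The closest result is due to Mandelbaum and Shepp \cite{MS}, who use the same loss as we do and let the mean range over the Cameron--Martin space. They discovered that admissibility depends on the eigenvalues, and that estimators which are Bayes in each coordinate can be dominated. Specifically, the constant estimator whose standardized coordinates all equal $1$ is inadmissible for $\lambda_k=k^{-1-c}$, $c>0$, and admissible for $\lambda_k=e^{-ck}$, $c>1/2$. On the Cameron--Martin space the distributions are mutually equivalent, so every constant in the parameter set is admissible. The model (\ref{model}) is undominated, and to our knowledge the existence of admissible estimators has not been settled for it.

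The main difficulty is to improve an estimator about which nothing is known, without raising its risk at any point of $U$. Our starting point is an elementary inequality, which trades a gain near one point of the sample space for a loss near another. We pay for that loss by a further gain, and so on forever, along the trajectories of a billiard that runs through larger and larger blocks of coordinates. The trajectories spread so quickly that the loss vanishes in the limit. This is in the spirit of the link between inadmissibility and transience \cite{Brown,Eaton} and of the flow criterion for transience \cite{Lyons}. The reflection rule of the billiard is borrowed from the bouncy particle sampler \cite{BVD}. For the existence theorem we use Blyth's method \cite{Blyth} and a formal prior whose walls enclose every point on infinitely many scales.

We proceed as follows. Section \ref{sec-model} fixes the notation. Sections \ref{sec-none} and \ref{sec-exist} contain the nonexistence and the existence theorem. Section \ref{sec-var} extends both to an unknown variance, and Section \ref{sec-smooth} treats smooth means. An auxiliary estimate is proved in Appendix \ref{app}.

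\section{The statistical model}\label{sec-model}

In this section we fix the notation and recall some facts about Gaussian measures. Let $Q$ be a nonnegative self-adjoint nuclear operator on $H$, and let $U$ be a closed $Q$-invariant subspace on which $Q$ has infinite rank. We choose an orthonormal basis $(e_k)_{k\in\bbn}$ of $U\cap\ker(Q)^\perp$ with $Qe_k=\lambda_ke_k$ and $\lambda_1\geq\lambda_2\geq\ldots>0$. Except in Section \ref{sec-var} the variance is known, and we normalize it to $\sigma=1$.

For $\zeta\in H$ and a Borel map $T:H\to H$ we write
\begin{align*}
\bbp_\zeta:=\N(\zeta,Q),\qquad R_\zeta[T]:=\bbe_\zeta\big[\|T(Y)-\zeta\|^2\big].
\end{align*}
As in \cite{Tappe}, an \emph{estimator} on a parameter set $\Xi\subset H$ is a Borel map with finite risk at each point of $\Xi$. It is \emph{admissible on $\Xi$} if there is no estimator $S$ such that $R_\zeta[S]\leq R_\zeta[T]$ for all $\zeta\in\Xi$, with strict inequality for some $\zeta\in\Xi$.

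For real sequences, $u\cdot v$ and $|u|$ denote the inner product and the norm of $\ell^2$. Let $\gamma:=\N(0,1)^{\otimes\bbn}$ and $Z\sim\gamma$. We define the standardized coordinates $x(y)\in\bbr^\bbn$ of $y\in H$ and two linear maps by
\begin{align*}
x_k(y):=\frac{\la y,e_k\ra}{\sqrt{\lambda_k}},\qquad Ju:=\sum_k\sqrt{\lambda_k}\,u_ke_k,\qquad J'u:=\sum_k\frac{u_k}{\sqrt{\lambda_k}}\,e_k,
\end{align*}
whenever the series converge. For finitely supported $u$ we have $x(Ju)=u$ and $\la y,J'u\ra=u\cdot x(y)$. Moreover, for Borel $\phi\geq0$ the Cameron--Martin formula reads
\begin{align}\label{CM}
\bbe_\zeta[\phi(Y+Ju)]=\bbe_\zeta\Big[\phi(Y)\exp\Big(u\cdot x(Y-\zeta)-\tfrac12|u|^2\Big)\Big].
\end{align}
A standard normal vector $\xi$ in $\bbr^d$ satisfies
\begin{align}\label{balls}
\bbp\big(|\xi|>2\sqrt d\big)\leq\frac1d,\qquad \sup_{z\in\bbr^d}\bbp\big(|\xi-z|\leq t\sqrt d\big)\leq(t\sqrt e)^d .
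\end{align}
The first bound follows from Chebyshev's inequality. The second holds because a ball of radius $t\sqrt d$ has volume at most $(2\pi et^2)^{d/2}$.

\section{Nonexistence of admissible estimators}\label{sec-none}

In this section we construct an improvement of an arbitrary Borel map $T:H\to H$. We assume that for some $\kappa>0$
\begin{align}\label{slow}
\lambda_k\geq e^{-\kappa k}\quad\text{for all }k\in\bbn .
\end{align}
We use only that the $e_k$ are orthonormal eigenvectors, so the whole section applies equally to any subsequence which satisfies (\ref{slow}) after relabelling.

\begin{lemma}\label{lem-transfer}
Let $u$ be finitely supported, and let $\phi:H\to[0,1]$ be a Borel function which vanishes at all $y$ with $u\cdot x(T(y)-y)<0$. If $R_\zeta[T]<\infty$, then
\begin{align*}
\bbe_\zeta\big[\phi(Y)\la\zeta-T(Y),J'u\ra\big]\leq e^{|u|^2/2}\,\bbe_\zeta[\phi(Y-Ju)]-\bbe_\zeta[\phi(Y)].
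\end{align*}
\end{lemma}

\begin{proof}
If $\phi(y)>0$, then
\begin{align*}
\la\zeta-T(y),J'u\ra\leq u\cdot x(\zeta-y)\leq e^{u\cdot x(\zeta-y)}-1 .
\end{align*}
We multiply by $\phi(y)$, integrate, and apply (\ref{CM}) to $-u$.
\end{proof}

The sign condition in this lemma is the only way in which $T$ restricts the step $u$. We now define a motion all of whose steps satisfy it. Fix $r\in\bbn$ with $\log(r/5)\geq4\kappa+10$, and set
\begin{align*}
M:=r^2,\qquad \eta:=\frac1{2r^3},\qquad s:=\frac{64r}{\eta^2}.
\end{align*}
Let $\pi$ be the law of $\sqrt{s^2-1}\,JZ$. This is a Gaussian measure on $U$ which does not depend on $T$.

For $j\geq0$ the block $B_j:=\{2^j,\ldots,2^{j+1}-1\}$ has $d_j:=2^j$ elements. We write $v^{(j)}$ for the sequence which equals $v$ on $B_j$ and zero elsewhere. Let $\nu_j(y)$ be the unit vector in the direction of $x^{(j)}(T(y)-y)$; if the latter vanishes, we take a fixed unit vector supported in $B_j$. On $H\times\bbr^\bbn$ we define
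\begin{align*}
\Phi_j(y,v)&:=\big(y,\,v+2(\nu_j(y)\cdot v)^-\,\nu_j(y)\big),\\
\Psi_j(y,v)&:=\big(y+r^{-1}Jv^{(j)},\,v\big),
\end{align*}
where $t^-:=\max\{-t,0\}$. For fixed $y$, the map $\Phi_j$ is the identity on the half-space $\{\nu_j(y)\cdot v\geq0\}$ and reflects its complement into it. Since reflections preserve $\gamma$, we have the following property.
\begin{itemize}
\item[(F)] For fixed $y$, the image of $\gamma$ under $\Phi_j$ is at most $2\gamma$, and the image of a Borel set $A$ has $\gamma$-measure between $\gamma(A)/2$ and $\gamma(A)$.
\end{itemize}
Both $\Phi_j$ and $\Psi_j$ map Borel sets to Borel sets, because the reflection and $\Psi_j$ are Borel isomorphisms.

With $j(i):=\lfloor i/M\rfloor$, the trajectory of a point $(y_0,v_0)$ is given by
\begin{align*}
(y_{i+1},v_{i+1}):=\Psi_{j(i)}\big(\Phi_{j(i)}(y_i,v_i)\big),\qquad i\geq0 .
\end{align*}
Thus $x^{(j)}(y_i)$ and $v_i^{(j)}$ change only during the $M$ steps with $j(i)=j$, and $|v_i^{(j)}|$ never changes. The next result shows that, whatever $T$ is, the reflections hardly bend a typical trajectory.

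\begin{lemma}\label{lem-straight}
Let $\zeta_0\sim\pi$, $\epsilon\sim\N(0,Q)$ and $v_0\sim\gamma$ be independent, and let $y_0:=\zeta_0+\epsilon$. Then almost surely, for all large $j$,
\begin{align}\label{straight}
|v_0^{(j)}|\leq2\sqrt{d_j},\qquad\big|x^{(j)}(y_{M(j+1)}-\zeta_0)-r\,v^{(j)}_{M(j+1)}\big|\leq3\sqrt{d_j}.
\end{align}
\end{lemma}

\begin{proof}
Let $\mu$ be the law of $y_0$. Under $\mu$ the coordinates $x_k(y)$ are independent $\N(0,s^2)$ variables, and they are independent of the component of $y$ orthogonal to all $e_k$. Hence the image of $\mu\otimes\gamma$ under $\Psi_j$ has the density
\begin{align}\label{density}
\exp\bigg(\frac{v^{(j)}\cdot x(y)}{rs^2}-\frac{|v^{(j)}|^2}{2r^2s^2}\bigg)
\end{align}
with respect to $\mu\otimes\gamma$.

By (\ref{balls}) and the Borel--Cantelli lemma, almost surely $|v_0^{(j)}|$, $|x^{(j)}(\epsilon)|$ and $|x^{(j)}(y_0)|/s$ are at most $2\sqrt{d_j}$ for all large $j$. For $N\in\bbn$ put $D_j:=\max\{d_j,N\}$, and let $\Omega_N$ be the event that these three quantities are at most $2\sqrt{D_j}$ for all $j$. Then $\bbp(\Omega_N)\uparrow1$.

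On $\Omega_N$ we have $|x^{(j)}(y_i)|\leq2(s+r)\sqrt{D_j}\leq4s\sqrt{D_j}$ for all $i,j$. So (\ref{density}) is at most $\exp(8D_j/(rs))$ at every point of the trajectory. Using (F) and induction on $i$, we obtain
\begin{align*}
\bbp\big(\{(y_i,v_i)\in\,\cdot\,\}\cap\Omega_N\big)\leq2^i\exp\bigg(\frac{8r}{s}\sum_{l\leq j(i)}D_l\bigg)\mu\otimes\gamma\leq C_N2^ie^{\eta^2d_{j(i)}/4}\,\mu\otimes\gamma .
\end{align*}
Under $\mu\otimes\gamma$ the variable $\nu_j(y)\cdot v$ is standard normal. With $j=j(i)$ it follows that
\begin{align*}
\bbp\big(\{|\nu_j(y_i)\cdot v_i|>\eta\sqrt{d_j}\}\cap\Omega_N\big)\leq C_N2^{i+1}e^{-\eta^2d_j/4},
\end{align*}
which is summable in $i$. Therefore, almost surely, for all large $j$ each of the $M$ steps in block $j$ changes the velocity by at most $2\eta\sqrt{d_j}$. For such $j$ the displacement
\begin{align*}
x^{(j)}(y_{M(j+1)}-y_0)=\frac1r\sum_{i=Mj+1}^{M(j+1)}v_i^{(j)}
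\end{align*}
differs from $rv^{(j)}_{M(j+1)}$ by at most $2rM\eta\sqrt{d_j}=\sqrt{d_j}$. Adding $x^{(j)}(\epsilon)$ gives (\ref{straight}).
\end{proof}

\begin{theorem}\label{thm-improve}
Suppose that (\ref{slow}) holds, and let $T:H\to H$ be a Borel map. For $\pi$-almost every $\zeta_0$ there is a bounded Borel map $g:H\to U$ such that
\begin{align*}
R_\zeta[T+g]\leq R_\zeta[T]\quad\text{for all }\zeta\in H .
\end{align*}
The inequality is strict whenever $R_\zeta[T]<\infty$ and $\bbp_\zeta$ is equivalent to $\bbp_{\zeta_0}$.
\end{theorem}

\begin{proof}
Given $\zeta_0$ and $N$, let $A_0$ be the Borel set of all $(y_0,v_0)$ which satisfy (\ref{straight}) for every $j\geq0$, with $d_j$ replaced by $D_j:=\max\{d_j,N\}$. By Lemma \ref{lem-straight} and Fubini's theorem, for $\pi$-almost every $\zeta_0$ there is an $N$ such that
\begin{align}\label{positive}
(\bbp_{\zeta_0}\otimes\gamma)(A_0)>0 .
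\end{align}
We fix such $\zeta_0$ and $N$, and we abbreviate $j=j(i)$. For $i\geq0$ define
\begin{gather*}
A_i':=\Phi_j(A_i),\qquad A_{i+1}:=\Psi_j(A_i'),\\
\alpha_i(y):=\int\bbI_{A_i}(y,v)\,\gamma(dv),\qquad g_i(y):=-\frac1r\int\bbI_{A_i'}(y,v)\,J'v^{(j)}\,\gamma(dv).
\end{gather*}

Let $\zeta\in H$ with $R_\zeta[T]<\infty$. On $A_i'$ we have $v^{(j)}\cdot x(T(y)-y)\geq0$ and $|v^{(j)}|^2\leq4D_j$. We apply Lemma \ref{lem-transfer} with $u=v^{(j)}/r$ and $\phi=\bbI_{A_i'}(\cdot,v)$, noting that $\phi(y-Ju)=\bbI_{A_{i+1}}(y,v)$. Integrating over $v$ and using (F), we get
\begin{align}\label{one-step}
\bbe_\zeta\big[\la T(Y)-\zeta,g_i(Y)\ra\big]\leq e^{2D_j/M}\,\bbe_\zeta[\alpha_{i+1}(Y)]-\tfrac12\bbe_\zeta[\alpha_i(Y)].
\end{align}
By (F) and (\ref{slow}) we also have
\begin{align*}
\|g_i\|\leq b_i\alpha_i,\qquad\text{where }b_i:=2\sqrt{D_j}\,e^{\kappa d_j}\geq1 .
\end{align*}

Next we show that $\alpha_i$ is uniformly small. Let $i$ be so large that $d_{j-1}\geq N$. Block $j-1$ does not move after time $Mj\leq i$. Hence for $(y,v)\in A_i$ the vector $v^{(j-1)}$ lies in the ball with centre $x^{(j-1)}(y-\zeta_0)/r$ and radius $3\sqrt{d_{j-1}}/r$. Since $3\sqrt e<5$, we obtain from (\ref{balls}) that
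\begin{align*}
\sup_y\alpha_i(y)\leq(5/r)^{d_j/2}\leq e^{-(2\kappa+5)d_j}.
\end{align*}

Define $c_0:=1$ and $c_{i+1}:=4e^{2D_j/M}c_i$. Then
\begin{align*}
c_i\leq4^i\exp\Big(2\sum_{l\leq j}D_l\Big)\leq C4^ie^{4d_j}.
\end{align*}
Consequently $c_ib_i^2\sup\alpha_i\leq C'4^id_je^{-d_j}$ for large $i$, and
\begin{align*}
\Lambda:=\sum_{i\geq0}c_ib_i^2\sup_y\alpha_i(y)<\infty .
\end{align*}
The series $f:=\sum_ic_i\alpha_i$ and $G:=\sum_ic_ig_i$ thus converge uniformly to bounded Borel maps, and $\|G\|^2\leq\Lambda f$ by the Cauchy--Schwarz inequality. Summing (\ref{one-step}) with the weights $c_i$ yields
\begin{align*}
\bbe_\zeta\big[\la T(Y)-\zeta,G(Y)\ra\big]\leq\sum_{i\geq0}\bbe_\zeta\Big[\frac{c_{i+1}}4\alpha_{i+1}(Y)-\frac{c_i}2\alpha_i(Y)\Big]\leq-\frac14\bbe_\zeta[f(Y)].
\end{align*}
For $g:=G/(4\Lambda)$ we conclude that
\begin{align*}
R_\zeta[T+g]\leq R_\zeta[T]-\frac1{16\Lambda}\bbe_\zeta[f(Y)].
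\end{align*}
Since $f\geq\alpha_0$, the last expectation is positive by (\ref{positive}) if $\bbp_\zeta$ is equivalent to $\bbp_{\zeta_0}$. At points of infinite risk there is nothing to prove.
\end{proof}

\begin{corollary}\label{cor-none}
If (\ref{slow}) holds, then no estimator is admissible on $U$. The same is true for every parameter set $\Xi\subset H$ which contains a Borel set of positive $\pi$-measure.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm-improve} with $\zeta_0$ in the parameter set.
\end{proof}

In particular, there is no admissible minimax estimator. There is no minimal complete class either, since such a class would consist of the admissible estimators.

\begin{example}[Wiener process and Brownian bridge]\label{ex-Wiener}
On $U=H=L^2([0,1])$ these processes have the eigenvalues $((k-\frac12)\pi)^{-2}$ and $(k\pi)^{-2}$, respectively. So a signal $\zeta\in L^2([0,1])$, observed with one of them as additive noise, has no admissible estimator under integrated squared error.
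\end{example}

\begin{remark}
Theorem \ref{thm-improve} applies to the posterior mean for the prior $\pi$ itself, which can therefore be improved at $\pi$-almost every point. This is consistent with its Bayes property, because $g$ depends on $\zeta_0$ and is supported on a null set of the marginal distribution. If $Q$ is injective, the marginal distribution has full support, so in this case $g$ cannot be continuous. The constants in our construction are large, and we do not claim that the gain is of practical size.
\end{remark}

\section{Existence of admissible estimators}\label{sec-exist}

In this section we show that the exponent in (\ref{slow}) cannot be raised. We assume that for some $p>1$
\begin{align}\label{fast}
\lambda_k\leq\exp(-k^p)\quad\text{for all large }k .
\end{align}
We may suppose that $p\leq2$. Fix an integer $K\geq3$ with $1+2/K<p$, and let $n_j:=2^{K^j}$ for $j\geq0$. For $j\geq1$ and $x\in\bbr^\bbn$ set
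\begin{gather*}
w_j:=\exp(n_{j-1}^2),\qquad P_j:=11n_{j+1},\qquad |x|_j:=\max_{k\leq n_j}|x_k|,\\
S_j(x):=\{x_k/w_j:k\leq n_j\}+P_j\bbz\subset\bbr .
\end{gather*}

At scale $j$ we shall divide the first $n_j$ coordinates by a grid of mesh $P_jw_j$. Fixed grids would not suffice, because a point can lie on a wall at every scale. The next lemma provides slowly varying offsets for which this never happens. Its extremality argument was suggested by the nonexistence of uniformly descending sequences of Turing jumps \cite{Steel}, although we do not use that result.

\begin{lemma}\label{lem-offsets}
There are Borel functions $F_j:\bbr^\bbn\to\bbr$, $j\geq1$, with the following properties.
\begin{enumerate}
\item[(a)] For all $x,x'$ we have $|F_j(x)-F_j(x')|\leq\sum_{m>j}P_m|x-x'|_m/w_m$.
\item[(b)] For every $x$ we have $\rho_j(x):=\dist(F_j(x),S_j(x))>3$ for infinitely many $j$.
\end{enumerate}
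\end{lemma}

\begin{proof}
Let $\psi(t):=\min\{1,(5-t)^+\}$. For $j\geq2$ define
\begin{align*}
\phi_j^x(t):=\int_0^t\psi\big(\dist(\tau,S_j(x))\big)\,d\tau,\qquad t\in[0,P_j].
\end{align*}
This function is nondecreasing and $1$-Lipschitz. As $S_j(x)$ has at most $n_j$ points per period, we have $0\leq\phi_j^x\leq10n_j\leq P_{j-1}-1$. Therefore
\begin{align*}
F_j(x):=\lim_{m\to\infty}\phi^x_{j+1}\circ\cdots\circ\phi^x_m(P_m)
\end{align*}
exists as a decreasing limit, and $F_j(x)=\phi^x_{j+1}(F_{j+1}(x))\leq P_j-1$. The bound $|\phi_m^x-\phi_m^{x'}|\leq P_m|x-x'|_m/w_m$ gives (a). It also shows that $F_j$ is a limit of continuous functions, hence Borel.

Suppose that $\rho_m(x)\leq3$ for all $m>j$. For these $m$ the integrand of $\phi_m^x$ equals $1$ on $[F_m(x),F_m(x)+1]$, so that $\phi_m^x(F_m(x)+1)=F_{m-1}(x)+1$. Iterating, we obtain
\begin{align*}
F_j(x)+1=\phi^x_{j+1}\circ\cdots\circ\phi^x_m(F_m(x)+1)\leq\phi^x_{j+1}\circ\cdots\circ\phi^x_m(P_m).
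\end{align*}
The right side tends to $F_j(x)$. This contradiction proves (b).
\end{proof}

We define the walls $V_j:=n_j^2(2-\rho_j)^+$ for $j\geq1$. Furthermore, for $m\geq1$ and $j\geq0$ let
\begin{align*}
\varepsilon_m:=\frac{2n_m^2P_m}{w_m},\qquad N_j(z):=\sum_{m>j}\varepsilon_m|z|_m,\qquad\eta_j:=\sum_{m>j}\varepsilon_mn_m .
\end{align*}
By (a) we have $|\rho_i(x)-\rho_i(x')|\leq\sum_{m\geq i}P_m|x-x'|_m/w_m$. Since $\sum_{i\leq m}n_i^2\leq2n_m^2$, this implies
\begin{align}\label{Lipschitz}
\sum_{i>j}|V_i(x)-V_i(x')|\leq N_j(x-x'),\qquad j\geq0 .
\end{align}
Note that $\eta_0<\infty$, and that $\eta_j\leq\exp(-n_j^2/2)$ for large $j$. Moreover, $N_j(z)\leq\sum_ka_k|z_k|$ for some $a_k\geq0$ with sum $\eta_j$. The inequalities of Jensen and Minkowski therefore give
\begin{align}\label{moments}
\bbe\big[e^{4N_0(Z)}\big]<\infty,\qquad\|N_j\|_{L^4(\gamma)}\leq2\eta_j .
\end{align}

For a function $W$ with $|W|\leq N_0$, let $\gamma_W$ be the probability measure proportional to $e^{-W}\gamma$. We denote its coordinatewise mean by $\beta(W)$, and its conditional mean given a set $A$ by $\beta(W|A)$. Our estimator is the formal posterior mean for the prior density $\exp(-\sum_iV_i)$. Precisely, we set
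\begin{align}\label{estimator}
W_x(z):=\sum_{i\geq1}\big(V_i(x+z)-V_i(x)\big),\qquad T(y):=\Pi_Uy+J\beta(W_{x(y)}).
\end{align}
By (\ref{Lipschitz}) the series converges on the set $\{N_0<\infty\}$, which has full $\gamma$-measure, and $|W_x|\leq N_0$. By Lemma \ref{lem-tilt} the Borel map $T-\Pi_U$ is bounded, so $T$ has bounded risk on $U$.

\begin{theorem}\label{thm-exist}
If (\ref{fast}) holds, then the estimator (\ref{estimator}) is admissible on $U$.
\end{theorem}

\begin{proof}
Suppose that the risk of $T+\Delta$ is at most that of $T$ throughout $U$. We fix $\zeta\in U$ and show that $\Delta=0$ holds $\bbp_\zeta$-almost surely. Let $\theta:=x(\zeta)$, and let $j$ be large with $\rho_j(\theta)>3$. We write $n:=n_j$, $w:=w_j$ and $L:=P_jw$, so that
\begin{align}\label{log-L}
\log L=n^{2/K}+O(\log n).
\end{align}
Constants $C$ do not depend on $j$. For $u$ in $\bbr^n$ or $\bbr^\bbn$ put $\bar u:=(u_1,\ldots,u_n,\theta_{n+1},\theta_{n+2},\ldots)$.

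\emph{Step 1: a finite prior.} The numbers $\theta_1,\ldots,\theta_n$ have distance more than $3w$ from the grid $wF_j(\theta)+L\bbz$. Let $I_k$ be the closed grid interval containing $\theta_k$, and let $D:=I_1\times\cdots\times I_n$. For $u\in D$, Lemma \ref{lem-offsets}(a) gives $|F_j(\bar u)-F_j(\theta)|\leq L\eta_j\leq\frac12$. With distances in $\bbr^n$ taken in the maximum norm, it follows that
\begin{align*}
\big|\rho_j(\bar u)-\dist(u,\partial D)/w\big|\leq\tfrac12 .
\end{align*}
Let $q(u):=\exp(-\sum_{i\leq j}V_i(\bar u))\leq1$. As $\sum_{i<j}V_i\leq4n_{j-1}^2\leq4n$, for $u\in D$ we have
\begin{align}
q(u)&\leq e^{-n^2}&&\text{if }\dist(u,\partial D)\leq w/2,\label{wall}\\
q(u)&\geq e^{-4n}&&\text{if }|\bar u-\theta|_j\leq1/2 .\label{centre}
\end{align}
We give the parameter $\zeta_u:=\zeta+J(\bar u-\theta)$ the prior $\bbI_D(u)q(u)\,du$, whose mass is at most $L^n$. Let $\bbq:=\int_D\bbp_{\zeta_u}q(u)\,du$ be the marginal measure, and let $T_j$ be the posterior mean of $\zeta_u$. By (\ref{CM}), (\ref{centre}) and Jensen's inequality,
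\begin{align*}
\frac{d\bbq}{d\bbp_\zeta}(y)\geq e^{-4n}\int_{[-1/2,1/2]^n}e^{h\cdot x(y-\zeta)-|h|^2/2}\,dh\geq e^{-5n}.
\end{align*}
Integrating the risk inequality against the prior gives
\begin{align*}
\int\|\Delta\|^2d\bbq\leq2\int\la T_j-T,\Delta\ra\,d\bbq .
\end{align*}
Both sides are finite, because the risks are bounded. By the Cauchy--Schwarz inequality we arrive at
\begin{align}\label{Blyth}
\bbe_\zeta\big[\|\Delta(Y)\|^2\big]\leq4e^{5n}\int\|T-T_j\|^2d\bbq .
\end{align}

\emph{Step 2: decomposition of $T-T_j$.} Write $x=x(y)$, and define
\begin{align*}
\widetilde W_x(z):=\sum_{i\leq j}\big(V_i(\overline{x+z})-V_i(\bar x)\big),\qquad A_x:=\{z:(x_k+z_k)_{k\leq n}\in D\}.
\end{align*}
Then $|\widetilde W_x|\leq N_0$. By Bayes' formula, the $k$-th standardized coordinate of $T_j(y)$ is $x_k+\beta(\widetilde W_x|A_x)_k$ for $k\leq n$, and it is $\theta_k$ for $k>n$. The components of $T$ and $T_j$ in $\ker(Q)$ agree $\bbq$-almost everywhere. Under each $\bbp_{\zeta_u}$ the sequence $x$ is distributed as $\bar u+Z$, and $|\beta(W_x)|$ is bounded. Hence
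\begin{align}\label{split}
\int\|T-T_j\|^2d\bbq\leq CL^n\sum_{k>n}\lambda_k+2\lambda_1(E_1+E_2),
\end{align}
where
\begin{align*}
E_1:=\int|\beta(W_x)-\beta(\widetilde W_x)|^2d\bbq,\qquad E_2:=\int|\beta(\widetilde W_x)-\beta(\widetilde W_x|A_x)|^2d\bbq .
\end{align*}

\emph{Step 3: the term $E_1$.} The first $n$ coordinates of $x-\bar x$ vanish, so $N_0(x-\bar x)\leq N_j(x-\theta)$. The same holds with $x+z$ in place of $x$. Therefore (\ref{Lipschitz}) yields
\begin{align*}
|W_x(z)-\widetilde W_x(z)|\leq2N_j(z)+2N_j(x-\theta).
\end{align*}
For $u\in D$ we have $N_j(\bar u+Z-\theta)\leq L\eta_j+N_j(Z)$. By Lemma \ref{lem-tilt}(a) and (\ref{moments}) we get
\begin{align*}
E_1\leq CL^{n+2}\eta_j^2\leq CL^{n+2}e^{-n^2}.
\end{align*}

\emph{Step 4: the term $E_2$.} Let $m$ and $m'$ be the convolutions of $q\bbI_D$ and $q\bbI_{D^c}$ with the standard normal density on $\bbr^n$. The integrand of $E_2$ depends only on $\xi:=(x_k)_{k\leq n}$, which has density $m$ under $\bbq$. Since $\gamma_{\widetilde W_x}(A_x)=m(\xi)/(m(\xi)+m'(\xi))$, Lemma \ref{lem-tilt}(b) gives
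\begin{align*}
E_2\leq C\int_{\bbr^n}\sqrt{mm'}\,d\xi\leq C\int_{\bbr^n}\min\{m,m'\}^{1/4}\,m^{1/4}\,d\xi,
\end{align*}
where we have used $m,m'\leq1$.

For large $j$ we have $\bbp(|Z|_j>w/4)\leq2ne^{-w^2/32}\leq e^{-n^2}$. If $\dist(\xi,D^c)>w/4$, this shows $m'(\xi)\leq e^{-n^2}$. Otherwise every point of $D$ within distance $w/4$ of $\xi$ satisfies (\ref{wall}), and so $m(\xi)\leq2e^{-n^2}$. Finally, the bound $m(\xi)\leq\prod_k\exp(-\dist(\xi_k,I_k)^2/2)$ gives $\int m^{1/4}d\xi\leq(L+6)^n$. Thus
\begin{align*}
E_2\leq C(2L)^ne^{-n^2/4}.
\end{align*}

Combining Steps 3 and 4 with (\ref{fast}), (\ref{Blyth}) and (\ref{split}), we obtain
\begin{align*}
\bbe_\zeta\big[\|\Delta(Y)\|^2\big]\leq Ce^{5n}(2L)^{n+2}\big(e^{-n^p}+e^{-n^2/4}\big).
\end{align*}
By Lemma \ref{lem-offsets}(b) this holds for infinitely many $j$. The right side tends to zero by (\ref{log-L}), because $1+2/K<p\leq2$.
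\end{proof}

Corollary \ref{cor-none} and Theorem \ref{thm-exist} together give the announced threshold.

\begin{corollary}
Let $\lambda_k=\exp(-ck^p)$ with $c,p>0$. Then there is an admissible estimator on $U$ if and only if $p>1$.
\end{corollary}

Our results do not decide intermediate rates such as $\lambda_k=1/k!$.

\section{Admissibility with unknown variance}\label{sec-var}

In this section the parameter is $\vartheta=(\zeta,\sigma)\in\Theta:=U\times(0,\infty)$, as in \cite{Tappe}. Risk and admissibility now refer to the measures $\bbp_\vartheta=\N(\zeta,\sigma^2Q)$.

\begin{theorem}
Suppose that $Q$ has infinite rank on $U^\perp$ as well. If (\ref{slow}) holds, then no estimator of $\zeta$ is admissible on $\Theta$. If (\ref{fast}) holds, then there is an admissible estimator on $\Theta$.
\end{theorem}

\begin{proof}
Choose orthonormal $f_k\in U^\perp$ with $Qf_k=\mu_kf_k$ and $\mu_k>0$. Define $\widehat\sigma(y)>0$ by
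\begin{align*}
\widehat\sigma(y)^2:=\lim_{n\to\infty}\frac1n\sum_{k\leq n}\frac{\la y,f_k\ra^2}{\mu_k}
\end{align*}
if the limit exists in $(0,\infty)$, and by $\widehat\sigma(y):=1$ otherwise. By the law of large numbers, $\widehat\sigma(Y)=\sigma$ holds $\bbp_\vartheta$-almost surely.

Assume (\ref{slow}). Given an estimator $T$, take $g$ from Theorem \ref{thm-improve} with $\zeta_0\in U$. Then $T+\bbI_{\{\widehat\sigma=1\}}g$ dominates $T$ for $\sigma=1$ and has the same risk for all other $\sigma$.

Assume (\ref{fast}), and let $T$ be given by (\ref{estimator}). Suppose that $S$ is at least as good as $\widehat\sigma(y)T(y/\widehat\sigma(y))$ on $\Theta$. For each $\sigma$, the estimator $S(\sigma\,\cdot)/\sigma$ is then at least as good as $T$ in the model with variance one. By Theorem \ref{thm-exist} the risks coincide.
\end{proof}

\begin{remark}
Some assumption on $Q|_{U^\perp}$ is needed: if it vanishes, then $Y$ is admissible on $\Theta$. Indeed, an estimator $S$ which is at least as good satisfies
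\begin{align*}
\bbe_{(\zeta',\tau)}\big[\|S(Y)-Y\|^2\big]\leq4\tau^2\tr(Q)\quad\text{for all }(\zeta',\tau)\in\Theta .
\end{align*}
Averaging over $\zeta'\sim\N(\zeta,(\sigma^2-\tau^2)Q)$ and letting $\tau\downarrow0$ shows that $S(Y)=Y$ holds $\bbp_{(\zeta,\sigma)}$-almost surely. We leave open the case in which $Q|_{U^\perp}$ has finite positive rank.
\end{remark}

\section{Admissibility under smoothness assumptions}\label{sec-smooth}

In this section we return to $\sigma=1$ and determine how much must be known about the mean for admissible estimators to exist. Let $(\omega_k)$ be a positive nonincreasing sequence such that $(\omega_k/\lambda_k)$ is nondecreasing, and set
\begin{align*}
U_\omega:=\Big\{J\theta:\sum_k\omega_k\theta_k^2<\infty\Big\}.
\end{align*}
These spaces range from the Cameron--Martin space of $Q|_U$, for $\omega_k=1$, to its closure, for $\omega_k=\lambda_k$.

\begin{theorem}\label{thm-smooth}
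Suppose that $\sup_k\lambda_k/\lambda_{k+1}<\infty$. Then the following statements are equivalent:
\begin{enumerate}
\item[(i)] Some estimator is admissible on $U_\omega$.
\item[(ii)] The constant estimator $0$ is admissible on $U_\omega$.
\item[(iii)] We have $\sum_k\omega_k\log(\lambda_k/\lambda_{k+1})=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\ell_k:=\log(\lambda_1/\lambda_k)$ and $c:=\sup_k(\ell_{k+1}-\ell_k)\in(0,\infty)$. Clearly (ii) implies (i).

(i) $\Rightarrow$ (iii): Suppose that the series converges. For $i\geq0$ let $k_i$ be the least $k$ with $\ell_k\geq2ci$. Then $\ell_{k_i}\leq2ci+c$, so the subsequence $(\lambda_{k_i})_{i\geq1}$ satisfies (\ref{slow}). Moreover $\ell_{k_i}-\ell_{k_{i-1}}\geq c$, and hence
\begin{align*}
c\,\omega_{k_i}\leq\sum_{k_{i-1}\leq k<k_i}\omega_k(\ell_{k+1}-\ell_k).
\end{align*}
Thus $\sum_i\omega_{k_i}<\infty$, and the measure $\pi$ belonging to this subsequence is carried by $U_\omega$. By Corollary \ref{cor-none} no estimator is admissible on $U_\omega$.

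(iii) $\Rightarrow$ (ii): Suppose that $S$ dominates $0$. Then $a:=\bbe_\zeta[\|S(Y)\|]>0$ for some $\zeta=J\theta\in U_\omega$. For $\zeta_n:=\sum_{k>n}\sqrt{\lambda_k}\theta_ke_k$ we have $R_{\zeta_n}[S]\leq\|\zeta_n\|^2$, and therefore
\begin{align*}
\bbe_{\zeta_n}\big[\|S(Y)\|^2\big]\leq4\|\zeta_n\|^2\leq C\lambda_{n+1}/\omega_{n+1}.
\end{align*}
By (\ref{CM}) and the Cauchy--Schwarz inequality,
\begin{align*}
a^2\leq C\exp\Big(\sum_{k\leq n}\theta_k^2\Big)\frac{\lambda_{n+1}}{\omega_{n+1}}.
\end{align*}
Taking logarithms, we find a constant $C'$ such that for all $n$
\begin{align*}
\sum_{k\leq n}(\ell_{k+1}-\ell_k)\leq C'+\sum_{k\leq n}\Big(\theta_k^2+\log\frac{\omega_k}{\omega_{k+1}}\Big).
\end{align*}
Since $(\omega_k)$ is positive and nonincreasing, summation by parts gives
\begin{align*}
\sum_k\omega_k(\ell_{k+1}-\ell_k)\leq C'\omega_1+\sum_k\omega_k\theta_k^2+\sum_k\omega_k\log\frac{\omega_k}{\omega_{k+1}} .
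\end{align*}
As $\omega_k/\omega_{k+1}\leq\lambda_k/\lambda_{k+1}\leq e^c$, the terms of the last sum are at most $e^c(\omega_k-\omega_{k+1})$. So the right side is finite, and (iii) fails.
\end{proof}

\begin{example}
Consider the Wiener process from Example \ref{ex-Wiener}. Here (iii) says that $\sum_k\omega_k/k=\infty$. For $s\in[0,1]$ and $\omega_k=\lambda_k^{1-s}$ we obtain the Sobolev space $U_\omega=\ran(Q^{s/2})$, which carries an admissible estimator if and only if $s=1$. By Corollary \ref{cor-none} and the first part of the proof above, there is no admissible estimator on any larger set than such a space with $s<1$ either; an example is $C([0,1])$.

For $\omega_k=(\alpha+\log(1/\lambda_k))^{-\alpha}$ with $\alpha>0$, admissible estimators exist if and only if $\alpha\leq1$. Thus they survive strictly beyond the Cameron--Martin space, but only by one logarithmic factor.
\end{example}

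\appendix

\section{Perturbations of the standard Gaussian measure}\label{app}

In this appendix we prove the estimates for the means $\beta(W)$ and $\beta(W|A)$ used in Section \ref{sec-exist}. Let $N:\bbr^\bbn\to[0,\infty]$ be a Borel function with $e^N\in L^4(\gamma)$.

\begin{lemma}\label{lem-tilt}
There is a constant $C$, depending only on $N$, such that the following holds for all Borel functions $W,\widetilde W$ with $|W|,|\widetilde W|\leq N$ almost everywhere.
\begin{enumerate}
\item[(a)] We have $|\beta(W)|\leq C$ and $|\beta(W)-\beta(\widetilde W)|\leq C\|W-\widetilde W\|_{L^4(\gamma)}$.
\item[(b)] If $t:=\gamma_W(A)>0$, then $t\,|\beta(W|A)-\beta(W)|^2\leq C\sqrt{t(1-t)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\beta(W)=\bbe[Ze^{-W(Z)}]/\bbe[e^{-W(Z)}]$, and the denominator is at least $\bbe[e^{-N(Z)}]>0$. Bessel's inequality gives $|\bbe[Zh(Z)]|\leq\|h\|_{L^2(\gamma)}$. Both claims now follow from
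\begin{align*}
\|e^{-W}\|_{L^2(\gamma)}\leq\|e^N\|_{L^2(\gamma)},\qquad\|e^{-W}-e^{-\widetilde W}\|_{L^2(\gamma)}\leq\|e^N\|_{L^4(\gamma)}\|W-\widetilde W\|_{L^4(\gamma)} .
\end{align*}

(b) Let $u$ be a finitely supported unit vector, and put $h(z):=u\cdot(z-\beta(W))$. By (a) and the Cauchy--Schwarz inequality we have $\|h\|_{L^4(\gamma_W)}\leq C$. Moreover
\begin{align*}
t\,u\cdot\big(\beta(W|A)-\beta(W)\big)=\int_Ah\,d\gamma_W=-\int_{A^c}h\,d\gamma_W .
\end{align*}
By H\"older's inequality this is at most $C\min\{t,1-t\}^{3/4}$. We take the supremum over $u$, square, and divide by $t$. The claim follows since $\min\{t,1-t\}\leq2t(1-t)$.
\end{proof}

\end{document}
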